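# Intrinsic Riemannian Functional Data Analysis with Trajectory-Centered Errors: Minimax Rates and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of sparse Riemannian functional data centers the measurement error at the population mean. We center it at each subject's own trajectory, which makes no difference in a flat space, and determine the cost of curvature. The data lie in a non-flat convex ball on which squared distance is strongly convex. Each of $n$ subjects has $m\ge n^\kappa$ uniformly distributed visits, for an arbitrary fixed $\kappa>0$. The law of a measurement given the subject is $\beta$-Hölder in time, and the two-time law of the trajectories is $\alpha$-Hölder, with $\beta\le\alpha$. The Fréchet mean at a point and the intrinsic covariance at an off-diagonal point then have the same minimax rate,

$$n^{-1/2}+\max_{1\le k\le\lceil\alpha/\beta\rceil}(nm^k)^{-\gamma_k/(2\gamma_k+1)},\qquad \frac1{\gamma_k}=\min\Big\{\frac1\alpha+\frac{k-1}{k\beta},\frac1\beta\Big\}.$$

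The rate is exact when $\alpha/\beta$ is an integer, and otherwise exact up to a logarithmic factor in the last term. For $\alpha=2$ and $\beta=1$, the mean is estimable only at the covariance rate $n^{-1/2}+(nm^2)^{-1/3}$. For $\alpha>2\beta$, the transition to the parametric rate moves from $m\asymp n^{1/(2\alpha)}$ to $m\asymp n^{1/(4\alpha)+1/(8\beta)}$.

## 1. Introduction

Many longitudinal studies record responses in a Riemannian manifold, such as directions or diffusion tensors. Their analysis starts from the Fréchet mean function $\mu$ and the covariance of the Riemannian logarithms at $\mu$ (Dai and Müller, 2018; Lin and Yao, 2019). Discrete and noisy observations were treated by Dai, Lin and Müller (2021) through an embedding, and by Shao, Lin and Yao (2022) intrinsically, through a covariance vector bundle. With $n$ subjects, $m$ visits per subject and two derivatives, the latter work obtains the pointwise rates $n^{-1/2}+(nm)^{-2/5}$ for the mean and $n^{-1/2}+(nm^2)^{-1/3}$ for the covariance. These are the Euclidean rates (Cai and Yuan, 2011; Zhang and Wang, 2016), and both become parametric at $m\asymp n^{1/4}$.

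This agreement rests on the error model

$$Y(t)=\mathrm{Exp}_{\mu(t)}\{\mathrm{Log}_{\mu(t)}X(t)+\varepsilon(t)\},\qquad \mathbf E\varepsilon(t)=0.\tag{1}$$

Under (1), the trajectory $X$ and the measurement $Y$ share their mean function (Shao, Lin and Yao, 2022, Lemma 2.1), so visits can be pooled across subjects. However, (1) refers to the population mean, while an instrument sees only the subject in front of it. An unbiased instrument is described instead by

$$Y(t)=\mathrm{Exp}_{X(t)}\,\varepsilon(t),\qquad \mathbf E\{\varepsilon(t)\mid\text{subject}\}=0,\tag{2}$$

as in regression on manifolds (Fletcher, 2013). The two models coincide in a flat space. *Do the rates and the phase transition survive when (1) is replaced by (2)?*

We answer this for data in a regular convex ball, a uniform random design, and $m$ growing at least as an arbitrarily small power of $n$. The answer involves the smoothness $\alpha$ of the population and the smoothness $\beta\le\alpha$ of an individual subject. It has three parts.

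- First, curvature anywhere in the ball creates a hierarchy of rates $\rho_1,\dots,\rho_{\lceil\alpha/\beta\rceil}$. The rate $\rho_k$ measures the information in groups of $k$ nearby visits of one subject, and $\rho_1$ is the Euclidean rate for the mean. Every $\rho_k$ is a lower bound for both the mean and the off-diagonal covariance, even if the error law is a known function of $X(t)$.
- Second, an intrinsic estimator attains $n^{-1/2}+\max_k\rho_k$ for both targets. A logarithmic factor multiplies the last rate when $\alpha/\beta$ is not an integer. Apart from that factor, the mean is exactly as hard as the covariance.
- Third, we locate the parametric regime exactly for all $\beta\le\alpha$. For $\alpha=2$ and $\beta=1$, the covariance rate of Shao, Lin and Yao (2022) survives and their mean rate does not. For $\alpha=2$ and $\beta=1/2$, there are transitions at $n^{1/20}$, $n^{2/17}$ and $n^{3/8}$, and none at $n^{1/4}$.

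The closest work is by Chang and Hu (2026), who derive minimax rates for manifold-valued functional data. They note that centering at the latent response can change the marginal mean, and their identification assumptions exclude this effect. Their mean rate under integrated loss is then Euclidean, whatever the regularity of the paths. The underlying failure of the tower rule is known for Fréchet means (McCormack and Hoff, 2020). Bhattacharjee and Müller (2023) treat perturbed geodesic trajectories under a small-error assumption. The preprint arXiv:2612.09269 studies covariances of powers of a latent success probability with a fixed number of trials per subject. To our knowledge, the rates below have not been obtained before.

Several of our tools come from functional estimation. Taylor expansion at a pilot, with unbiased estimation of the resulting polynomial, is used by Birgé and Massart (1995), Robins et al. (2008) and Zhou, Li and Zhang (2021). Combining several resolutions within one monomial follows Kerkyacharian and Picard (1996) and hyperbolic cross approximation. The lower bound combines moment matching (Lepski, Nemirovski and Spokoiny, 1999) with fine random cells inside a larger window, as in Shen et al. (2020) and Kennedy et al. (2024).

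Section 2 gives the model and two geometric lemmas, Section 3 the estimator, and Section 4 the rates. The proofs are in the Supplementary Material that follows the text.

## 2. Trajectory-centered errors

### 2.1. Preliminaries

Let $\mathcal M$ be a smooth $d$-dimensional Riemannian manifold with distance $d_{\mathcal M}$. Write $\mathcal P_p^{p'}$ for parallel transport along the shortest geodesic. As in Shao, Lin and Yao (2022), the covariance vector bundle has fibers $\mathbb L(p,p')\cong T_p\mathcal M\otimes T_{p'}\mathcal M$, the Hilbert–Schmidt norm $\|\cdot\|_G$, and the transport $\mathscr P=\mathcal P\otimes\mathcal P$.

**Assumption 2.1.** The data lie in a closed geodesic ball $\mathcal K$ of positive radius, contained in a larger concentric closed ball $\mathcal K'$ whose radius is below the injectivity radius at the center. Both balls are geodesically convex. Near $\mathcal K'\times\mathcal K'$, the function $d^2_{\mathcal M}$ is smooth and has positive definite Hessian in its first argument.

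This holds for every ball in a Hadamard manifold, including positive definite matrices with the affine-invariant metric. It also holds for balls of radius below $\pi/4$ in the unit sphere, and for small balls in any manifold. The Fréchet mean of a law $Q$ on $\mathcal K$ is the minimizer of $\int d^2_{\mathcal M}(\cdot,y)Q(dy)$ over $\mathcal K'$. We call $\mathcal K$ *curved* if the curvature tensor is nonzero at some point of $\mathcal K$.

### 2.2. Riemannian functional data

A subject is described by a random family $(Q_t)_{t\in[0,1]}$ of laws on $\mathcal K$, where $Q_t$ is the law of a measurement at time $t$. The trajectory $X(t)$ is the Fréchet mean of $Q_t$. By Lemma 2.1(a) below, this is model (2).

**Assumption 2.2.** The $n$ subjects are i.i.d. Given a subject, its $m$ visits $(T,Y)$ are i.i.d., with $T$ uniform on $[0,1]$ and $Y\mid T\sim Q_T$.

The targets are the Fréchet mean $\mu(t)$ of $X(t)$ and the intrinsic covariance

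$$\mathcal C(s,t)=\mathbf E\{\mathrm{Log}_{\mu(s)}X(s)\otimes\mathrm{Log}_{\mu(t)}X(t)\}\in\mathbb L(\mu(s),\mu(t)).$$

### 2.3. The trajectory as a functional of the measurement law

Fix an integer $q\ge1$. Let $\mathbb H$ be the $L^2$-Sobolev space on $\mathcal K'$ of an integer order greater than $q+2+d/2$, so that $\mathbb H\subset C^{q+2}(\mathcal K')$. The map $\Phi(y)=d^2_{\mathcal M}(\cdot,y)/2$ is smooth with values in $\mathbb H$. Let $\mathcal S$ be the compact convex set of all $\int\Phi\,dQ$, where $Q$ is a law on $\mathcal K$. Write $b(F)$ for the minimizer of $F$ over $\mathcal K'$.

**Lemma 2.1.** *Suppose that Assumption 2.1 holds.*

(a) *Each law $Q$ on $\mathcal K$ has a unique Fréchet mean. It lies in $\mathcal K$ and is the only zero in $\mathcal K'$ of $x\mapsto\int\mathrm{Log}_xy\,Q(dy)$.*

(b) *The map $b$ is $C^{q+1}$ near $\mathcal S$, and these derivatives are bounded on $\mathcal S$.*

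Put $F(t)=\int\Phi\,dQ_t$. Then $\Phi(Y)$ is an unbiased observation of $F(T)$, and $X(t)=b(F(t))$. In a flat space, $b$ is affine on $\mathcal S$. The next lemma shows that curvature makes it nonlinear at every order.

**Lemma 2.2.** *Suppose that Assumption 2.1 holds and $\mathcal K$ is curved. Fix an integer $k_*\ge1$. There are a law $Q^0$ on four points of $\mathcal K$ and a function $\chi$, with $|\chi|\le2$ and $\int\chi\,dQ^0=0$, that have the following property. The Fréchet mean $x(\theta)$ of $Q^\theta=(1+\theta\chi)Q^0$ is smooth in $\theta\in[-1/4,1/4]$, and*

$$\partial_\theta^k\,\mathrm{Log}_{x(0)}x(\theta)\big|_{\theta=0}\ne0,\qquad k=1,\dots,k_*.$$

## 3. Estimation

Fix distinct times $t_1,t_2$, interior to disjoint closed intervals $I_1,I_2\subset(0,1)$. Fix $0<\beta\le\alpha$ and $\kappa>0$. With $k_*=\lceil\alpha/\beta\rceil$, define

$$\frac1{\gamma_k}=\min\Big\{\frac1\alpha+\frac{k-1}{k\beta},\frac1\beta\Big\},\qquad \rho_k=(nm^k)^{-\gamma_k/(2\gamma_k+1)},\qquad \rho=n^{-1/2}+\max_{1\le k\le k_*}\rho_k.\tag{3}$$

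The first entry of the minimum applies when $k\le\alpha/\beta$. In particular, $\gamma_1=\alpha$ and $\gamma_{k_*}=\beta$. Let $\beta'=\min(\beta,1)$, and choose $q$ with $(q+1)\beta'\ge\max(\alpha,2/\kappa)$.

Both targets are determined by one Hilbert-valued expectation. Set

$$\Lambda(x,x')=\big(\Phi(x),\Phi(x'),\Phi(x)\otimes\Phi(x')\big),\qquad \vartheta=(\vartheta_1,\vartheta_2,\vartheta_3)=\mathbf E\Lambda(X(t_1),X(t_2)).$$

Let $\nabla_p:\mathbb H\to T_p\mathcal M$ denote the gradient at $p$. Since $\nabla_p\Phi(y)=-\mathrm{Log}_py$,

$$\mu(t_a)=b(\vartheta_a)\quad(a=1,2),\qquad \mathcal C(t_1,t_2)=(\nabla_{\mu(t_1)}\otimes\nabla_{\mu(t_2)})\vartheta_3.\tag{4}$$

To estimate $\vartheta$, divide each subject's visits, by their labels, into blocks $0,1,\dots,q$ of size $m'=\lfloor m/(q+1)\rfloor$. Choose $\delta\in(0,1)$ with $[t_a-3\delta,t_a+3\delta]\subset I_a$.

Block 0 supplies a pilot for the subject. Let $\tilde F_a\in\mathcal S$ be the average of $\Phi(Y)$ over its visits with $|T-t_a|\le\delta m^{-1/2}$, or a fixed element of $\mathcal S$ if there is no such visit. Let $P$ be the Taylor polynomial of degree $q$, at $(\tilde F_1,\tilde F_2)$, of

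$$f(F_1,F_2)=\Lambda(b(F_1),b(F_2)).$$

Expanding $P$ about the origin gives

$$P(F_1,F_2)=A_\emptyset+\sum_{k=1}^q\sum_{\mathbf a\in\{1,2\}^k}A_{\mathbf a}(F_{a_1},\dots,F_{a_k}).$$

The multilinear maps $A_{\mathbf a}$ depend only on the pilot. By Lemma 2.1, their norms and $\|A_\emptyset\|$ are bounded by a deterministic constant.

The other blocks estimate the factors of each monomial, at several resolutions. Let $K$ be a smooth kernel supported in $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i<\lceil\alpha\rceil$. Put

$$K_j(u)=2^j\delta^{-1}K(2^ju/\delta),\qquad w_0=K_0,\qquad w_j=K_j-K_{j-1}\quad(j\ge1).$$

Let $\ell\ge0$ be the least integer with $2^{-\ell}\le\rho^{1/\alpha}$, and set $h=\delta2^{-\ell}$. For $\mathbf j\in\mathbb N_0^k$, define

$$\hat\Delta^{(l)}_j(z)=\frac1{m'}\sum_{(T,Y)\in\text{block }l}w_j(z-T)\Phi(Y),$$

$$\hat\tau_{\mathbf a,\mathbf j}=\iint K_\ell(z_1-t_1)K_\ell(z_2-t_2)\,A_{\mathbf a}\big(\hat\Delta^{(1)}_{j_1}(z_{a_1}),\dots,\hat\Delta^{(k)}_{j_k}(z_{a_k})\big)\,dz_1dz_2.\tag{5}$$

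A term is retained when its possible size exceeds its noise level. For $S\subset\{1,\dots,k\}$, write $|\mathbf j|_S=\sum_{l\in S}j_l$ and $J_S=\max_{l\in S}j_l$, with $J_\emptyset=0$. Write $|\mathbf j|$ for the full sum. Define

$$\sigma_{\mathbf j,S}=m^{-|S|/2}\,2^{-\beta|\mathbf j|_{S^c}}\,2^{\{|\mathbf j|_S-(J_S-\ell)_+\}/2}\,\pi_{\mathbf j,S},\qquad \sigma_{\mathbf j}=\sum_{S\ne\emptyset}\sigma_{\mathbf j,S},\tag{6}$$

where $\pi_{\mathbf j,S}=2^{-\{J_S-\max(\ell,J_{S^c})\}_+}$ if $|S|=1$, and $\pi_{\mathbf j,S}=1$ otherwise. The retained indices form the finite deterministic set

$$\mathcal J_k=\{\mathbf j\in\mathbb N_0^k:\ 2^{\beta|\mathbf j|}\le n,\ \ n^{-1/2}\sigma_{\mathbf j}\le2^{-\beta|\mathbf j|}\}.$$

Let $\tilde\vartheta$ be the average over subjects of

$$A_\emptyset+\sum_{k=1}^q\sum_{\mathbf a\in\{1,2\}^k}\sum_{\mathbf j\in\mathcal J_k}\hat\tau_{\mathbf a,\mathbf j}.$$

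Let $\hat\vartheta$ be the projection of $\tilde\vartheta$ onto the closed convex hull of $\Lambda(\mathcal K\times\mathcal K)$. Following (4), the estimators are

$$\hat\mu(t_a)=b(\hat\vartheta_a),\qquad \hat{\mathcal C}(t_1,t_2)=(\nabla_{\hat\mu(t_1)}\otimes\nabla_{\hat\mu(t_2)})\hat\vartheta_3.\tag{7}$$

With the Sobolev norm defined by covariant derivatives, the construction uses no frame or embedding.

## 4. Asymptotic properties

For $\gamma>0$, let $[g]_\gamma$ be the Hölder seminorm, of exponent $\gamma-\lceil\gamma\rceil+1$, of the derivatives of $g$ of order $\lceil\gamma\rceil-1$. Fix $L>0$ and an integer $r\ge\max(\alpha,\alpha/\beta)$.

**Assumption 4.1** (Subject). Almost surely, $[t\mapsto\int\varphi\,dQ_t]_\beta\le L$ on $[0,1]$ for all $\varphi$ with $\|\varphi\|_{C^r(\mathcal K)}\le1$.

**Assumption 4.2** (Population). On $I_1\times I_2$, we have $[(s,t)\mapsto\mathbf E\varphi(X(s),X(t))]_\alpha\le L$ for all $\varphi$ with $\|\varphi\|_{C^r(\mathcal K^2)}\le1$.

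Assumption 4.1 holds, for a suitable $L$, when the trajectories lie in a $\beta$-Hölder ball and the error law depends smoothly on the true value. Assumption 4.2 is a local version, for all test functions, of the smoothness that Shao, Lin and Yao (2022) impose on the Fréchet function and the covariance with $\alpha=2$.

### 4.1. Minimax rates

With suprema over all models satisfying Assumptions 2.2, 4.1 and 4.2, define

$$R_\mu=\inf\sup\{\mathbf E\,d^2_{\mathcal M}(\hat p_1,\mu(t_1))\}^{1/2},$$

$$R_{\mathcal C}=\inf\sup\Big\{\mathbf E\big\|\mathscr P_{(\hat p_1,\hat p_2)}^{(\mu(t_1),\mu(t_2))}\hat C-\mathcal C(t_1,t_2)\big\|_G^2\Big\}^{1/2}.$$

The infima are over statistics $\hat p_1,\hat p_2\in\mathcal K$ and $\hat C\in\mathbb L(\hat p_1,\hat p_2)$. The second loss is that of Shao, Lin and Yao (2022). Constants below may depend on the geometry, $t_a$, $I_a$, $\alpha$, $\beta$, $\kappa$, $r$ and $L$, but not on $n$ or $m$.

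**Theorem 4.1.** *Suppose that Assumptions 2.1, 2.2, 4.1 and 4.2 hold, $n\ge2$ and $m\ge\max(n^\kappa,q+1)$. The root mean squared errors of the estimators (7), in the two losses above, are at most*

$$C(\rho+\Gamma_n\rho_{k_*}),$$

*where $\Gamma_n=1$ if $\alpha/\beta$ is an integer and $\Gamma_n=(\log n)^{k_*-1}$ otherwise.*

**Theorem 4.2.** *Suppose that Assumption 2.1 holds and $\mathcal K$ is curved. Then $\min(R_\mu,R_{\mathcal C})\ge c\rho$ for all $n,m\ge1$. The bound already holds in a submodel in which $Q_t$ is a fixed known function of $X(t)$.*

Thus $R_\mu\asymp R_{\mathcal C}\asymp\rho$ on a curved ball when $m\ge n^\kappa$ and $\alpha/\beta$ is an integer. For the other ratios, the bounds differ only when $\Gamma_n\rho_{k_*}$ dominates $\rho$.

To see where $\rho_k$ comes from, let each subject oscillate on cells of length $u$ with amplitude $u^\beta$. Change only the moments of order $k$ and higher of these oscillations, inside a window of length $h\ge u$. By Lemma 2.2, the mean moves by about $u^{k\beta}$, which is admissible if $u^{k\beta}\lesssim h^\alpha$. The change is visible only in cells with at least $k$ visits of one subject. When $mu\le1$, the total information is of order

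$$n(h/u)(mu)^ku^{2k\beta}.$$

The largest displacement for which this stays bounded is $\rho_k$.

**Remark 4.1.** If $\mathcal K$ is flat, the usual kernel averages of single responses and of products of distinct responses have bias $O(h^\alpha)$ under Assumption 4.2. Their variances are $O\{n^{-1}+(nmh)^{-1}\}$ and $O\{n^{-1}+(nm^2h^2)^{-1}\}$. This gives the classical bounds

$$R_\mu\lesssim n^{-1/2}+\rho_1,\qquad R_{\mathcal C}\lesssim n^{-1/2}+(nm^2)^{-\alpha/(2\alpha+2)}$$

for $m\ge2$ and every $\beta$. Both are parametric once $m\gtrsim n^{1/(2\alpha)}$.

### 4.2. Phase transitions

The logarithmic factor does not affect the boundary of the parametric regime.

**Corollary 4.1.** *Suppose that Assumption 2.1 holds, $\mathcal K$ is curved and $0<\beta\le\alpha$. As $n\to\infty$, each of $R_\mu$ and $R_{\mathcal C}$ is $O(n^{-1/2})$ if and only if*

$$m\gtrsim n^{\kappa_*},\qquad \kappa_*=\max\Big\{\frac1{2\alpha},\ \frac1{4\alpha}+\frac1{8\beta}\Big\}.$$

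Curvature therefore delays the transition exactly when $\alpha>2\beta$. We next spell out two cases with a twice differentiable population.

**Corollary 4.2.** *Suppose that Assumption 2.1 holds, $\mathcal K$ is curved, $\alpha=2$, and $m\ge n^\kappa$ for a fixed $\kappa>0$.*

(a) *When $\beta=1$, one has $R_\mu\asymp R_{\mathcal C}\asymp n^{-1/2}+(nm^2)^{-1/3}$.*

(b) *When $\beta=1/2$, one has*

$$R_\mu\asymp R_{\mathcal C}\asymp\begin{cases}(nm^4)^{-1/4},&m\lesssim n^{1/20},\\(nm^3)^{-6/23},&n^{1/20}\lesssim m\lesssim n^{2/17},\\(nm^2)^{-2/7},&n^{2/17}\lesssim m\lesssim n^{3/8},\\n^{-1/2},&m\gtrsim n^{3/8}.\end{cases}$$

In case (a), the mean rate is slower than the Euclidean $(nm)^{-2/5}$ whenever $m\ll n^{1/4}$. The mean of the trajectories depends on second moments of their local fluctuations, and these can be learned only from pairs of visits. In case (b), triples and quadruples of visits set the rate in the sparser regimes.

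The upper bound has limitations. It needs polynomial growth of $m$, a known design, and known $\alpha$ and $\beta$. We have not determined whether a logarithmic factor is necessary when $\alpha/\beta$ is not an integer.

## Supplementary Material

### S.1. Proofs of main results

**Proof of Lemma 2.1.** The function $F=\int\Phi\,dQ$ is strongly convex along geodesics in $\mathcal K'$. Let $x$ minimize it over $\mathcal K$, and put $V=\int\mathrm{Log}_xy\,Q(dy)=-\nabla_xF$. Convexity of $\mathcal K$ gives $\langle V,\mathrm{Log}_xy\rangle\le0$ for all $y\in\mathcal K$. Integrating against $Q$ gives $V=0$, and strong convexity proves (a).

The map $(F,x)\mapsto\nabla_xF$ is $C^{q+1}$, because $\mathbb H\subset C^{q+2}$. Its covariant derivative in $x$ is invertible at $(F_0,b(F_0))$ for each $F_0\in\mathcal S$. The implicit function theorem gives a critical point that is $C^{q+1}$ in $F$ near $F_0$. Such $F$ remain strongly convex, so this point is $b(F)$. Compactness of $\mathcal S$ gives the bounds in (b). ∎

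**Proof of Lemma 2.2.** Choose an interior point $p$ of $\mathcal K$ at which the curvature tensor $R$ is nonzero. Let $H(y)$ be the Hessian of $\Phi(y)$ at $p$. We have $H(p)=I$ and the standard Jacobi field expansion

$$H(\mathrm{Exp}_pw)=I-\tfrac13R(\cdot,w)w+O(\|w\|^3).$$

Some sectional curvature at $p$ is nonzero. Hence there is a small $w$ such that $y_\pm=\mathrm{Exp}_p(\pm w)$ lie in $\mathcal K$ and

$$B=\tfrac12\{H(y_+)+H(y_-)\}-I\ne0.$$

The operator $B$ is self-adjoint, and $Bw=0$. Choose a small $v\neq0$ with $Bv=ev$ and $e\ne0$. Then $v\perp w$, so $y_0=\mathrm{Exp}_pv\in\mathcal K$ differs from $p$ and $y_\pm$. Set

$$Q^{\theta,\epsilon}=(1-\epsilon)\Big\{\Big(\frac12-\theta\Big)\delta_p+\Big(\frac14+\frac\theta2\Big)(\delta_{y_+}+\delta_{y_-})\Big\}+\epsilon\,\delta_{y_0}.$$

The equation $\int\mathrm{Log}_xy\,Q^{\theta,\epsilon}(dy)=0$ has the solution $x=p$ when $\epsilon=0$. The Hessian there is $I+(1/2+\theta)B$, which is positive definite. The solution $x(\theta,\epsilon)$ is therefore smooth for $|\theta|\le1/4$ and small $\epsilon$. Differentiating the equation gives

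$$\partial_\epsilon x(\theta,0)=\frac{v}{1+(1/2+\theta)e}.$$

Express $G(\theta,\epsilon)=\mathrm{Log}_{x(0,\epsilon)}x(\theta,\epsilon)$ in a smooth local frame. Then $G(\theta,0)=0$ and $\partial_\epsilon G(\theta,0)=\partial_\epsilon x(\theta,0)-\partial_\epsilon x(0,0)$. For $k\ge1$, it follows that

$$\partial_\theta^kG(0,\epsilon)=\epsilon\,k!\,(-e)^k(1+e/2)^{-k-1}v+O(\epsilon^2).$$

Fix $\epsilon>0$ so small that this is nonzero for all $k\le k_*$. The lemma holds with $Q^0=Q^{0,\epsilon}$, $\chi(p)=-2$, $\chi(y_\pm)=2$ and $\chi(y_0)=0$. ∎

**Proof of Theorem 4.1.** We first reduce to a polynomial, then bound its estimation error, and finally return to the manifold.

*Step 1.* For a unit vector $e\in\mathbb H$, the function $\langle\Phi,e\rangle$ has bounded $C^r$ norm. Assumption 4.1 thus bounds the $\beta$-Hölder seminorm of $\langle F(\cdot),e\rangle$, uniformly in $e$. Since $F$ is bounded,

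$$\|F(s)-F(t)\|\le C|s-t|^{\beta'}.$$

For $|z-t_a|\le\delta$, put $\Delta_j(z)=\int w_j(z-t)F(t)\,dt$. For $j\ge1$, both $w_j$ and its derivative annihilate polynomials of degree below $\lceil\beta\rceil$. Hence

$$F=\sum_{j\ge0}\Delta_j,\qquad \|\Delta_j(z)\|\le C2^{-\beta j},\qquad \|\Delta_j'(z)\|\le C2^{(1-\beta)j}.\tag{S.1}$$

Write $\mathcal I(g)=\iint K_\ell(z_1-t_1)K_\ell(z_2-t_2)g(z_1,z_2)\,dz_1dz_2$. Applying Assumption 4.2 to $\langle\Lambda,e\rangle$ for unit vectors $e$ gives

$$\big\|\mathbf E\,\mathcal I\{f(F(z_1),F(z_2))\}-\vartheta\big\|\le Ch^\alpha.$$

Each pilot averages at least $c\sqrt m$ visits, except with probability at most $e^{-c\sqrt m}$. Given the subject and the visit times, the vectors $\Phi(Y)-F(T)$ are independent, centered and bounded. An average of $N$ such vectors in a Hilbert space has $L^p$ norm at most $C_pN^{-1/2}$ (Pinelis, 1994). Therefore

$$\{\mathbf E\|\tilde F_a-F(t_a)\|^{q+1}\}^{1/(q+1)}\le C(m^{-\beta'/2}+m^{-1/4})\le Cm^{-\beta'/4}.$$

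Apply Taylor's theorem on the convex set $\mathcal S\times\mathcal S$. For $|z_a-t_a|\le h$, the choice of $q$ gives

$$\mathbf E\|(f-P)(F(z_1),F(z_2))\|\le C(h^{\beta'}+m^{-\beta'/4})^{q+1}\le C(h^\alpha+n^{-1/2}).$$

Let $\tau_{\mathbf a,\mathbf j}$ be (5) with each $\hat\Delta^{(l)}_{j_l}$ replaced by $\Delta_{j_l}$. By (S.1), $\|\tau_{\mathbf a,\mathbf j}\|\le C2^{-\beta|\mathbf j|}$, so these terms are absolutely summable. Together with $A_\emptyset$, they sum to $\mathcal I\{P(F(z_1),F(z_2))\}$. Since $h\asymp\rho^{1/\alpha}$,

$$\Big\|\mathbf EA_\emptyset+\sum_{k,\mathbf a}\sum_{\mathbf j\in\mathbb N_0^k}\mathbf E\tau_{\mathbf a,\mathbf j}-\vartheta\Big\|\le C\rho.\tag{S.2}$$

*Step 2.* By Lemma S.2.1, the average of $\hat\tau_{\mathbf a,\mathbf j}$ over subjects estimates $\mathbf E\tau_{\mathbf a,\mathbf j}$ with root mean squared error at most

$$Cn^{-1/2}(2^{-\beta|\mathbf j|}+\sigma_{\mathbf j}).$$

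An omitted index contributes at most $C2^{-\beta|\mathbf j|}$. The indices with $2^{\beta|\mathbf j|}>n$ contribute at most $Cn^{-1/2}\sum_{\mathbf j}2^{-\beta|\mathbf j|/2}\le Cn^{-1/2}$ in total. The average of $A_\emptyset$ has error at most $Cn^{-1/2}$.

Now use (S.2), the definition of $\mathcal J_k$, Minkowski's inequality and $\min(x,\sum_i y_i)\le\sum_i\min(x,y_i)$. This gives

$$\{\mathbf E\|\tilde\vartheta-\vartheta\|^2\}^{1/2}\le C\rho+C\sum_{k\le q}\sum_{S\ne\emptyset}\ \sum_{2^{\beta|\mathbf j|}\le n}\min\{2^{-\beta|\mathbf j|},n^{-1/2}\sigma_{\mathbf j,S}\}.\tag{S.3}$$

Suppose first that $S=\{l\}$. Summing (6) over $j_l$ gives at most

$$Cm^{-1/2}2^{\ell/2}(1+J_{S^c})2^{-\beta|\mathbf j|_{S^c}},$$

which is summable over the other indices. The contribution to (S.3) is at most $C(nmh)^{-1/2}$. This is at most $C\rho$, because $\rho\ge\rho_1$.

Suppose next that $|S|=i\ge2$. The factor $2^{-\beta|\mathbf j|_{S^c}}$ is common to both entries of the minimum and is summable. The contribution is therefore at most $C\Sigma_i$, with $\Sigma_i$ defined in Lemma S.2.2. There are three cases.

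- If $i\le\alpha/\beta$, then $\rho\ge\rho_i$ implies $nm^ih\ge c\rho^{-2-(i-1)/(i\beta)}$. The first bound of Lemma S.2.2 gives $\Sigma_i\le C\rho$.
- If $i=k_*>\alpha/\beta$, the second bound gives $\Sigma_i\le C\Gamma_n\rho_{k_*}$.
- If $i>k_*$, the second bound gives $\Sigma_i\le C(\log n)^{i-1}m^{-\beta/(2\beta+1)}\rho_{k_*}$. This is at most $C\rho$, because $m\ge n^\kappa$.

Thus (S.3) is at most $C(\rho+\Gamma_n\rho_{k_*})$.

*Step 3.* The projection does not increase the distance to $\vartheta$. It also ensures that $\hat\vartheta_1,\hat\vartheta_2\in\mathcal S$ and that $\hat\vartheta_3$ is bounded. Since $b$ is Lipschitz on $\mathcal S$,

$$d_{\mathcal M}(\hat\mu(t_a),\mu(t_a))\le C\|\hat\vartheta-\vartheta\|.$$

Because $\mathbb H\subset C^2$, the operators $\nabla_p$ are uniformly bounded and satisfy

$$\|\mathcal P_p^{p'}\nabla_p-\nabla_{p'}\|_{\mathrm{op}}\le Cd_{\mathcal M}(p,p').$$

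Comparing (4) with (7) bounds the covariance loss by $C\|\hat\vartheta-\vartheta\|$ as well. ∎

**Proof of Theorem 4.2.** Take the family in Lemma 2.2. Every model below has $Q_t=Q^{\theta(t)}$, and hence $X(t)=x(\theta(t))$, for a real process $\theta$ with $|\theta|\le2c_0$. Here $c_0\le1/8$ is a small fixed constant. Since $x'(0)\ne0$, the map $x$ is injective on this range for small $c_0$. Thus $Q_t$ is a known function of $X(t)$.

The integral $\int\varphi\,dQ^\theta$ is affine in $\theta$. Assumption 4.1 therefore holds for small $c_0$ whenever $[\theta]_\beta\le Cc_0$.

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If two models have bounded Kullback–Leibler divergence and targets at distance $\Delta$, the minimax risk is at least $c\Delta$. The two models are indexed by $\iota\in\{0,1\}$.

Fix a smooth $\psi:[0,1]\to[0,1]$ that equals 1 on $I_2$ and vanishes near $I_1$. The logarithms of $x(\pm c_0)$ at their midpoint are $\pm v_0$, for some $v_0\ne0$.

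*Step 1: the parametric term.* For the mean, take $\theta(t)\equiv c_0Z$, where $Z$ is a sign with $\Pr(Z=1)=1/2+\iota/(4\sqrt n)$. The mean moves by order $n^{-1/2}$ along the geodesic between $x(\pm c_0)$.

For the covariance, take $\theta=c_0Z\psi+c_0Z'(1-\psi)$. Here $Z$ is a uniform sign, and $ZZ'$ is an independent sign with $\Pr(ZZ'=1)=1/2+\iota/(4\sqrt n)$. The means do not depend on $\iota$, and

$$\mathcal C(t_1,t_2)=\mathbf E(ZZ')\,v_0\otimes v_0.$$

In both cases the function in Assumption 4.2 is constant. The divergence is at most $1/4$, even if the signs are revealed. Hence both risks are at least $cn^{-1/2}$.

*Step 2: the models for $\rho_k$.* Fix $k\le k_*$. By Step 1, we may assume that $n$ is large and $\rho_k\ge n^{-1/2}$. In this proof, set

$$u=\rho_k^{1/(k\beta)},\qquad h=\max(u,\rho_k^{1/\alpha}),\qquad \lambda=c_0u^\beta.$$

Then $hu^{k-1}=\rho_k^{1/\gamma_k}$, and (3) gives

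$$n\rho_k^2\,(h/u)(mu)^k=1.\tag{S.4}$$

In particular, $mu\le1$.

Let $\phi$ and $\omega$ be smooth functions with values in $[0,1]$. The function $\phi$ is nonzero and supported in $(0,1)$. The function $\omega$ is supported in $[-2,2]$ and equals 1 on $[-1,1]$. Let $g$ be the Legendre polynomial of degree $k$. For $W$ uniform on $[-1,1]$, it satisfies

$$|g(W)|\le1,\qquad \mathbf E\{g(W)W^i\}=0\quad(0\le i<k),\qquad \mathbf E\{g(W)W^k\}>0.$$

Each subject receives a uniform sign $Z$ and an independent shift $U$, uniform on $[0,1]$. The cells are $[z_c,z_c+u)$, with $z_c=u(c+U)$ and $c\in\mathbb Z$. Put $\eta=1$ for the mean problem and $\eta=Z$ for the covariance problem. Given $(Z,U)$, draw independent $W_c$ with density

$$1+\frac{\iota\eta}2\,\omega\Big(\frac{z_c-t_1}h\Big)g(w)$$

relative to the uniform law on $[-1,1]$. Define

$$\theta(t)=\lambda\sum_cW_c\,\phi\Big(\frac{t-z_c}u\Big)+c_0Z\psi(t),$$

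where the sum is over the cells meeting $I_1$. For large $n$, these cells lie in the zero set of $\psi$ and include all cells with $\omega\{(z_c-t_1)/h\}\ne0$. The bumps have disjoint supports, so $[\theta]_\beta\le Cc_0$.

For $s\in I_1$, the cell containing $s$ has left endpoint $s-uV$, with $V$ uniform on $[0,1]$. For $(s,t)\in I_1\times I_2$, it follows that

$$\mathbf E_\iota\varphi(X(s),X(t))=c_\varphi+\frac\iota2\int_0^1\omega\Big(\frac{s-uv-t_1}h\Big)D_\varphi(v)\,dv,\tag{S.5}$$

where $c_\varphi$ does not depend on $(s,t,\iota)$ and

$$D_\varphi(v)=\mathbf E\big\{\eta\,g(W)\,\varphi\big(x(\lambda W\phi(v)),x(c_0Z)\big)\big\}.$$

In the last expectation, $W$ is uniform and independent of $Z$. Taylor expansion and the orthogonality of $g$ give $|D_\varphi|\le C\lambda^k\|\varphi\|_{C^k}$. The $\alpha$-Hölder seminorm of (S.5) is thus at most $C\lambda^kh^{-\alpha}\le Cc_0^k$. Assumption 4.2 holds for small $c_0$.

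*Step 3: separation.* Let $\mu_\iota$ be the mean at $t_1$ under model $\iota$. Define

$$M=\frac12\int_0^1\mathbf E\{g(W)\,\mathrm{Log}_{\mu_0}x(\lambda W\phi(v))\}\,dv.$$

Taylor expansion gives

$$M=\frac{\lambda^k\,\mathbf E\{g(W)W^k\}\int\phi^k}{2\,k!}\ \partial_\theta^k\mathrm{Log}_{\mu_0}x(\theta)\big|_{\theta=0}+O(\lambda^{k+1}).$$

The variable $X(t_1)$ lies within $O(\lambda)$ of $x(0)$, so $\mu_0\to x(0)$ by Lemma 2.1. Lemma 2.2 then gives $\|M\|\ge c\lambda^k=c\,c_0^k\rho_k$ for large $n$. Since $u\le h$, the factor $\omega$ in (S.5) equals 1 at $s=t_1$.

In the mean problem, (S.5) yields $\mathbf E_1\mathrm{Log}_{\mu_0}X(t_1)=M$, whereas $\mathbf E_1\mathrm{Log}_{\mu_1}X(t_1)=0$. The Hessians of $\Phi(y)$ are bounded, so

$$d_{\mathcal M}(\mu_0,\mu_1)\ge c\|M\|.$$

In the covariance problem, averaging over $Z$ shows that the marginal laws of $X(t_1)$ and $X(t_2)$ do not depend on $\iota$. The two covariances therefore lie in the same fiber, to which any estimator can be transported. Also $\mathrm{Log}_{\mu(t_2)}X(t_2)=Zv_0$. By (S.5),

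$$\mathcal C(t_1,t_2)=\iota\,M\otimes v_0.$$

In both problems the targets are separated by at least $c\rho_k$.

*Step 4: divergence.* Reveal $Z$ and $U$ for every subject, which can only increase the divergence. Condition on them and on the visit times. Responses in different cells are then independent. At most $5h/u$ cells per subject have a law that depends on $\iota$.

Consider such a cell with $N$ visits, at which the bump takes values $\phi_1,\dots,\phi_N$. Relative to $(Q^0)^{\otimes N}$, its responses have density

$$p_\iota=\mathbf E_\iota\prod_{i=1}^N\{1+\lambda W_c\phi_i\chi(Y_i)\}\ge(1-2\lambda)^N,$$

where the expectation is over $W_c$. Expand the product. All terms of degree below $k$ cancel in $p_1-p_0$. The products of the $\chi(Y_i)$ over distinct subsets are orthogonal under $(Q^0)^{\otimes N}$. Hence

$$\int(p_1-p_0)^2\,d(Q^0)^{\otimes N}\le\sum_{i\ge k}\binom Ni(2\lambda)^{2i}\le\binom Nk(2\lambda)^{2k}(1+4\lambda^2)^{N-k}.$$

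As $\lambda\le1/8$, the chi-squared divergence of the cell is at most $C\lambda^{2k}\binom Nk2^{N-k}$. The same bound holds for its Kullback–Leibler divergence. Now $N$ is binomial with parameters $(m,u)$, and $mu\le1$, so

$$\mathbf E\Big\{\binom Nk2^{N-k}\Big\}=\binom mku^k(1+u)^{m-k}\le C(mu)^k.$$

Summing over cells and subjects, and using (S.4), bounds the total divergence by

$$Cn(h/u)(mu)^k\lambda^{2k}=Cc_0^{2k}.$$

Le Cam's bound gives $c\rho_k$ for both risks. ∎

**Proof of Corollaries 4.1 and 4.2.** The condition $m\ge q+1$ fails only for bounded $n$, for which the upper bound is trivial.

By (3), $\rho_k\lesssim n^{-1/2}$ if and only if $m\gtrsim n^{e_k}$, where $e_k=1/(2k\gamma_k)$. We have $e_1=1/(2\alpha)$.

- If $\alpha=\beta$, then $k_*=1$ and $\kappa_*=e_1$.
- If $\beta<\alpha<2\beta$, then $k_*=2$ and $e_2=1/(4\beta)<e_1=\kappa_*$.
- If $\alpha\ge2\beta$, then $e_2=1/(4\alpha)+1/(8\beta)=\kappa_*\ge e_1$. For $k\ge3$, we have $e_k\le1/(6\alpha)+1/(9\beta)<e_2$.

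Thus $\max_ke_k=\kappa_*$. Moreover, $e_{k_*}<\kappa_*$ whenever $\alpha/\beta$ is not an integer, which absorbs $\Gamma_n$. Theorem 4.2, and Theorem 4.1 with $\kappa=\kappa_*/2$, prove Corollary 4.1.

For $(\alpha,\beta)=(2,1)$, we have $\rho_2=(nm^2)^{-1/3}$ and $\rho_1=(n^{-1/2})^{2/5}\rho_2^{3/5}\le\max(n^{-1/2},\rho_2)$. For $(\alpha,\beta)=(2,1/2)$, the rate $\rho_1$ is dominated a fortiori, and

$$\rho_2=(nm^2)^{-2/7},\qquad \rho_3=(nm^3)^{-6/23},\qquad \rho_4=(nm^4)^{-1/4}.$$

Comparing these powers proves Corollary 4.2. ∎

### S.2. Technical lemmas

**Lemma S.2.1.** *Under the conditions of Theorem 4.1, given the subject and its pilot, $\hat\tau_{\mathbf a,\mathbf j}$ has mean $\tau_{\mathbf a,\mathbf j}$ and satisfies*

$$\mathbf E\|\hat\tau_{\mathbf a,\mathbf j}-\tau_{\mathbf a,\mathbf j}\|^2\le C\sigma_{\mathbf j}^2.$$

*Proof.* All expectations are conditional on the subject and its pilot. The blocks are independent and $A_{\mathbf a}$ is multilinear, which gives the mean.

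The statistic (5) is an average over all choices of one visit $(T_l,Y_l)$ from each block $l\le k$. Let $\xi_S$ be the integral (5) with slot $l$ filled by $w_{j_l}(z_{a_l}-T_l)\Phi(Y_l)$ for $l\in S$, and by $\Delta_{j_l}(z_{a_l})$ for $l\notin S$. The Hoeffding decomposition for independent samples, which is orthogonal also for Hilbert-valued kernels, gives

$$\mathbf E\|\hat\tau_{\mathbf a,\mathbf j}-\tau_{\mathbf a,\mathbf j}\|^2\le\sum_{S\ne\emptyset}(m')^{-|S|}\,\mathbf E\|\xi_S\|^2.$$

Let $\nu$ be the uniform law on $\prod_a[t_a-h,t_a+h]$. By (S.1),

$$\|\xi_S\|\le C2^{-\beta|\mathbf j|_{S^c}}\int\prod_{l\in S}|w_{j_l}(z_{a_l}-T_l)|\,\nu(dz).$$

For real $s$ and $s'$,

$$\mathbf E|w_j(s-T)w_j(s'-T)|\le C2^j\,1\{|s-s'|\le4\delta2^{-j}\}.$$

Square the bound on $\|\xi_S\|$, and use the independence of the $T_l$. Keep only the indicator that belongs to the largest level $J_S$. Its integral against $\nu\otimes\nu$ is at most $C2^{-(J_S-\ell)_+}$. Thus

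$$\mathbf E\|\xi_S\|^2\le C2^{-2\beta|\mathbf j|_{S^c}}\,2^{|\mathbf j|_S-(J_S-\ell)_+}.$$

This is the bound required by (6) whenever $\pi_{\mathbf j,S}=1$.

In the remaining case, $S=\{l\}$ and $j_l>J:=\max(\ell,J_{S^c})$. Integrating out the other time variable gives

$$\xi_S=\int w_{j_l}(z-T_l)G(z)\,dz,$$

where $G$ is supported in $|z-t_{a_l}|\le h$. By (S.1) and the smoothness of $K$, the Lipschitz constant of $G$ is at most $Ch^{-1}2^J2^{-\beta|\mathbf j|_{S^c}}$. Since $\int w_{j_l}=0$,

$$\|\xi_S\|\le Ch^{-1}2^{J-j_l}2^{-\beta|\mathbf j|_{S^c}}\,1\{|T_l-t_{a_l}|\le2h\}.$$

Hence $\mathbf E\|\xi_S\|^2\le C2^\ell\,2^{-2\beta|\mathbf j|_{S^c}}\pi_{\mathbf j,S}^2$, as required. ∎

**Lemma S.2.2.** *For a fixed integer $i\ge2$, and $n\ge2$, let*

$$\Sigma_i=\sum_{\mathbf j\in\mathbb N_0^i:\ 2^{\beta|\mathbf j|}\le n}\min\Big\{2^{-\beta|\mathbf j|},\ (nm^i)^{-1/2}\,2^{\{|\mathbf j|-(\max_lj_l-\ell)_+\}/2}\Big\}.$$

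*Then, with $h=\delta2^{-\ell}$,*

$$\Sigma_i\le C(nm^ih)^{-\beta/(2\beta+1-1/i)}\quad\text{and}\quad \Sigma_i\le C(\log n)^{i-1}(nm^i)^{-\beta/(2\beta+1)}.$$

*Proof.* For fixed $\zeta>0$ and all $y>0$, splitting the sum where its two entries cross gives

$$\sum_{N\in\mathbb Z}\min(2^{-\beta N},y2^{\zeta N})\le Cy^{\beta/(\beta+\zeta)}.\tag{S.6}$$

Group the indices by $N=|\mathbf j|$ and $v=\lfloor\max_lj_l-N/i\rfloor\ge0$. Within a group, every coordinate lies between $N/i-(i-1)(v+1)$ and $N/i+v+1$. The group thus has at most $C(v+1)^i$ members. Each of them satisfies

$$|\mathbf j|-(\max_lj_l-\ell)_+\le\ell-v+(1-1/i)N.$$

Apply (S.6) with $\zeta=(1-1/i)/2$ and $y=(nm^i)^{-1/2}2^{(\ell-v)/2}$. The result decays geometrically in $v$, and summing over $v$ proves the first bound.

For the second bound, each permitted value of $N$ corresponds to at most $C(\log n)^{i-1}$ indices. Drop the term $(\max_lj_l-\ell)_+$, and apply (S.6) with $\zeta=1/2$ and $y=(nm^i)^{-1/2}$. ∎
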